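# The Worst-Case Iteration Exponent of Full-Step SQP with Zhou's Modified Subproblem on Strictly Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** With the exact Hessian, the SQP method solves a strictly convex quadratic program in one iteration. Zhou's modified subproblem, used in the dwindling filter algorithm of Gu and Zhu, loses this property, because it relaxes the constraints to the best level attainable within a radius $\sigma$. This paper determines how many iterations are then needed, when the program is feasible, all constraints are kept in the subproblem, and full steps are taken. Let $R\sigma$ bound the distance between the constrained and the unconstrained minimizer. For a fixed Hessian in dimension $n\ge2$, the worst case over all systems of linear inequalities is $R^{\kappa_n+o(1)}$, where $\kappa_2=1$, $\kappa_3=\frac43$ and $\kappa_{n+2}=1+\frac{\kappa_n}2$. The steps counted in the lower bound pass the dwindling filter test.

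**Keywords** Modified subproblem, Sequential quadratic programming, Dwindling filter, Worst-case complexity, Nested convex sets

**2000 MR Subject Classification** 90C55, 90C20, 90C60, 52A41

## 1 Introduction

We study the strictly convex quadratic program

$$\min\quad f(x)=\tfrac12(x-x^{\rm u})^{\rm T}G(x-x^{\rm u}),\tag{1.1a}$$

$$\text{s.t.}\quad g_j(x)\le0,\quad j\in I,\tag{1.1b}$$

where $x\in\mathbb R^n$, $n\ge 2$, $G$ is symmetric positive definite, $I$ is finite and each $g_j$ is affine. The feasible set is assumed to be nonempty, and $x^*$ denotes the solution.

The subproblems of the sequential quadratic programming (SQP) method can be inconsistent on nonlinear problems. Burke and Han [6] and Zhou [15] avoid this by first computing the least linearized violation attainable within a radius $\sigma$, and then relaxing the subproblem to that level. Su [13] combined a modified SQP method with the filter of Fletcher and Leyffer [9]. Gu and Zhu [10] combined Zhou's subproblem with the dwindling filter of Chen and Sun [7]. In their version the radius determines the relaxation but does not bound the step.

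The local analysis in [10] starts from the observation that the relaxation eventually vanishes. It is natural to ask how long this takes. Problem (1.1) isolates the question: ordinary SQP with the Hessian $G$ solves it in one iteration, so every further iteration is caused by the modification.

Put $R=\|x^*-x^{\rm u}\|/\sigma$. The iterates are the projections of the fixed point $x^{\rm u}$ onto a decreasing sequence of polyhedra. The standard estimate for such outer approximations (see [4], and [14] for cutting planes) gives $O(R^2)$ iterations. For $n=2$, the area and perimeter argument of Balasundaram, Mahendran and Vaze [2] gives $O(R^{3/2})$. These are the best earlier bounds known to us. If each iterate were the projection of the preceding one, the theory of self-contracted curves, which goes back to Manselli and Pucci [11], would give $O(R)$. Sarkar and Sinha [12] extended that estimate to perturbed projections, but their error term is the sum of the perturbations, and here each perturbation can have size $R\sigma$.

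We show that neither $R$ nor $R^2$ is the right order when $n\ge3$. Define

$$\kappa_2=1,\qquad \kappa_3=\frac43,\qquad \kappa_{n+2}=1+\frac{\kappa_n}{2}.\tag{1.2}$$

Thus $\kappa_n=2-2^{(2-n)/2}$ for even $n$, and $\kappa_n=2-\frac23\,2^{(3-n)/2}$ for odd $n$.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\kappa_n$ | $1$ | $4/3$ | $3/2$ | $5/3$ | $7/4$ | $11/6$ | $15/8$ |

Suppose that the exact Hessian is used, all constraints are kept in the subproblem, and full steps are taken. For fixed $n$ and $G$, we prove that the worst-case number $N_n(R)$ of iterations satisfies

$$c\,R^{\kappa_n}(\log R)^{-C}\le N_n(R)\le C_\varepsilon R^{\kappa_n+\varepsilon}\qquad(R\ge2,\ \varepsilon>0).\tag{1.3}$$

The upper bound needs no constraint qualification. It does not depend on the starting point, or on the number or scaling of the constraints. The lower bound uses a constant radius and strictly feasible programs, with many constraints of very different scales.

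The paper is organized as follows. Section 2 states the algorithm and describes the geometry of its iterates. The upper bound is proved in Section 3. Section 4 gives the lower bound and a consequence for outer approximation methods.

## 2 Description of the Algorithm

We write $\|\cdot\|$ for the Euclidean norm. The radius is measured in an arbitrary fixed norm $|\cdot|$ on $\mathbb R^n$, for example the maximum norm. Since the constraints are affine, the functions used in [10, 15] reduce to

$$\Psi(x)=\max_{j\in I}g_j(x),\qquad \Psi(x,\sigma)=\min_{|d|\le\sigma}\Psi(x+d),\qquad \Psi^0(x,\sigma)=\max\{\Psi(x,\sigma),0\}.\tag{2.1}$$

**Algorithm 2.1** Given $x_0\in\mathbb R^n$ and $\sigma_l>0$, set $k=0$.

**Step 1** Choose $\sigma_k\ge\sigma_l$ and compute $\lambda_k=\Psi^0(x_k,\sigma_k)$.

**Step 2** Compute the solution $d_k$ of

$$\min\ \nabla f(x_k)^{\rm T}d+\tfrac12d^{\rm T}Gd\qquad\text{s.t.}\quad g_j(x_k)+\nabla g_j(x_k)^{\rm T}d\le\lambda_k,\quad j\in I.\tag{2.2}$$

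**Step 3** Set $x_{k+1}=x_k+d_k$. If $\lambda_k=0$, stop. Otherwise increase $k$ by one and return to Step 1.

Problem (2.2) is subproblem (2.11) of [10], with the exact Hessian and with working set $I$. Iteration $k$ is called *relaxed* if $\lambda_k>0$. If $\lambda_k=0$, then $x_{k+1}=x^*$. Let $N_n(R)$ be the supremum of the number of iterations over all feasible systems (1.1b), all starting points and all radii such that $\|x^*-x^{\rm u}\|\le R\sigma_l$.

The substitution $x\mapsto G^{1/2}(x-x^{\rm u})$ replaces $|\cdot|$ by another norm and changes $R$ by a bounded factor. We therefore assume from now on that

$$f(x)=\tfrac12\|x\|^2,\qquad c_0\|d\|\le|d|\le\|d\|/c_0\quad(0<c_0\le1).$$

Throughout, $R\ge2$. The positive constants $c$ and $C$ depend only on the dimension and on $c_0$, and may change from line to line. We write $A\lesssim B$ for $A\le CB$. For a set $X$, the symbol $|X|$ denotes its cardinality if it is an index set, and its measure if it is a union of real intervals.

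**Definition 2.1** *A finite sequence $(x_k)$ in $\mathbb R^n$ is separated if there are unit vectors $\nu_k$ such that*

$$x_k^{\rm T}(x_j-x_k)\ge0,\qquad \nu_k^{\rm T}(x_j-x_k)\ge1\qquad\text{for all }j>k.\tag{2.3}$$

Subsequences of a separated sequence are separated. Moreover, (2.3) implies

$$1\le\|x_j-x_k\|^2\le\|x_j\|^2-\|x_k\|^2\qquad(j>k).\tag{2.4}$$

**Lemma 2.1** *If iterations $0,\dots,N$ are relaxed, then the points $x_k/(c_0\sigma_l)$, $1\le k\le N$, form a separated sequence, and $\|x_k\|\le\|x^*\|$ for these $k$.*

**Proof** The point $x_{k+1}$ has least Euclidean norm in $C_k=\{x:\Psi(x)\le\lambda_k\}$, and this set contains $x^*$. Also $\lambda_{k+1}\le\max\{\Psi(x_{k+1}),0\}\le\lambda_k$. Hence $x_j\in C_k\subset C_{k-1}$ for $j>k\ge1$, and the projection theorem gives the first inequality in (2.3).

Suppose that $z\in C_k$ and $|z-x_k|<\sigma_k$. Then $z$ is a local minimizer of the convex function $\Psi$, with value $\lambda_k>0$. This contradicts feasibility. So the Euclidean distance from $x_k$ to $C_k$ is at least $c_0\sigma_l$, and we may take for $\nu_k$ the direction from $x_k$ to its projection onto $C_k$. $\square$

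Summing (2.4) gives the classical bound $O(R^2)$. To improve it, we use (2.4) along all subsequences. For vectors $y_1,\dots,y_N$, define the quadratic variation

$$V(y)=\max_{k_1<\dots<k_s}\ \sum_{i=1}^{s-1}\|y_{k_{i+1}}-y_{k_i}\|^2 .$$

The function $V^{1/2}$ is a seminorm, and it does not increase on passing to a subsequence.

**Definition 2.2** *Let $p\ge0$. A $(p,R)$-chain is a finite sequence of affine functions $\ell_k(u)=a_k+b_k^{\rm T}u$ on $\mathbb R^p$ with the following properties.*

(1) *The vectors $y_k=(a_k,b_k)$ satisfy $\|y_k\|\le R$ and $V(y)\le R^2$.*

(2) *There are points $u_k\in[-1,1]^p$ such that $\ell_k(u_k)\ge\ell_j(u_k)+1$ for all $j<k$.*

*The greatest length of a $(p,R)$-chain is denoted by $M_p(R)$.*

By (2), consecutive vectors $y_k$ are at distance at least $(p+1)^{-1/2}$. Thus

$$M_p(R)\le(p+1)R^2+1.\tag{2.5}$$

We shall show that $N_n$ and $M_{n-2}$ both have exponent $\kappa_n$.

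## 3 The Upper Bound

The first lemma uses the two inequalities in (2.3) together to remove two dimensions.

**Lemma 3.1** *The length of a separated sequence in the ball $\|x\|\le R$ of $\mathbb R^n$ is at most*

$$C(\log R)^2\sup_{1\le Q\le R}\frac RQ\,M_{n-2}(CQ).$$

**Proof** Discard the first point. By (2.4), the others have norm at least $1$. Let $e_k=x_k/\|x_k\|$, and let $\xi_k$ be the component of $\nu_k$ orthogonal to $e_k$. Since $e_k+t\xi_k=t\nu_k+(1-t\nu_k^{\rm T}e_k)e_k$, we have

$$(e_k+t\xi_k)^{\rm T}(x_j-x_k)\ge t\qquad(j>k,\ 0\le t\le1).\tag{3.1}$$

Sort the points dyadically by $\|x_k\|$ and $\|\xi_k\|$. At the cost of a factor $C(\log R)^2$, we may assume that $r\le\|x_k\|<2r$ for some $r\in[1,R]$, and that one of the following holds for all $k$:

(a) $\|\xi_k\|\le\omega$, where $\omega=r^{-1/2}$;

(b) $\omega/2\le\|\xi_k\|\le\omega$, where $\omega\in[r^{-1/2},1]$ is fixed.

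Let $\theta>0$ be a small constant depending on $n$. Cut the sequence into $O(\omega^{-2})$ consecutive blocks, on each of which $\|x_k\|^2$ varies by at most $(\theta\omega r)^2$. Fix a block with first point $\bar x$, and put $e=\bar x/\|\bar x\|$. By (2.4), within this block,

$$V(x)\le(\theta\omega r)^2,\qquad \big|\,\|x_j\|-\|x_k\|\,\big|\le\theta^2\omega^2r,\qquad\|e_k-e\|\le2\theta\omega.\tag{3.2}$$

In case (a), two points of the block with $j>k$ would satisfy $\|x_j\|-\|x_k\|\ge e_k^{\rm T}(x_j-x_k)\ge1-\theta$ by (3.1). This contradicts (3.2). So each block has one point, and there are $O(r)$ points in all.

In case (b), rotate the coordinates so that $e$ is the last basis vector, and write $e_k+t\xi_k=(w'(t),w_n(t))$. By (3.2) and $e_k^{\rm T}\xi_k=0$,

$$|w_n(t)-1|\le4\theta,\qquad\big|\,\|w'(t)\|-t\|\xi_k\|\,\big|\le4\theta\omega .$$

Put $t_0=1/(8\sqrt n)$ and $\mu=\omega/(4\sqrt n)$. For small $\theta$, the quotient $\|w'(t)\|_\infty/w_n(t)$ is at most $\mu$ at $t=t_0$ and at least $\mu$ at $t=1$. It equals $\mu$ somewhere in between. Hence there is $v_k\in\mathbb R^{n-1}$ with $\|v_k\|_\infty=1$ and

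$$(\mu v_k,1)^{\rm T}(x_j-x_k)\ge t_0/2\qquad(j>k).$$

Divide the block into $2(n-1)$ groups according to a facet of the cube containing $v_k$. After a signed permutation of the coordinates, the members of a given group have $v_k=(1,u_k)$ with $u_k\in[-1,1]^{n-2}$. Taken in reverse order, the functions

$$\ell_k(u)=-\frac2{t_0}\,(\mu,\mu u,1)^{\rm T}(x_k-\bar x)$$

have property (2) of Definition 2.2. For $j>k$ we have $0\le e_k^{\rm T}(x_j-x_k)\le\|x_j\|-\|x_k\|$. So the coefficient vectors satisfy

$$\|y_j-y_k\|\lesssim\omega\|x_j-x_k\|+|e^{\rm T}(x_j-x_k)|\lesssim\omega\|x_j-x_k\|+\|x_j\|-\|x_k\| .$$

The same estimate with $\bar x$ in place of $x_k$ bounds $\|y_j\|$. By (3.2) and the monotonicity of $\|x_k\|$, each group gives an $(n-2,C\omega^2r)$-chain. The assertion follows with $Q=\omega^2r$. $\square$

**Lemma 3.2** *We have $M_0(R)\le2R+1$ and $M_1(R)\lesssim R^{4/3}$.*

**Proof** The first bound is clear. Consider a $(1,R)$-chain of length $N$, and put $\psi_k=\max_{j\le k}\ell_j$. For an integer $q\ge1$, let $Z=\{i/q:i\in\mathbb Z,\ |i|\le q\}$ and

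$$W_k(b)=\min_{u\in Z}\,(\psi_k(u)-bu)-\min_{u\in[-1,1]}(\psi_k(u)-bu)\ge0 .$$

This function is continuous and piecewise linear in $b$. For all but finitely many $b$, both minimizers are unique and $|W_k'(b)|$ is their distance. By convexity of $\psi_k$, that distance is at most $1/q$. Thus $W_k$ is $(1/q)$-Lipschitz.

Take $b=b_k$ and pass from $\psi_{k-1}$ to $\psi_k$. The second minimum rises from at most $a_k-1$ to at least $a_k$. The first rises by at most $\sum_{u\in Z}(\psi_k-\psi_{k-1})(u)$. Therefore

$$W_k(b_k)\le W_{k-1}(b_{k-1})+\frac{|b_k-b_{k-1}|}q+\sum_{u\in Z}(\psi_k-\psi_{k-1})(u)-1 .$$

We have $W_1(b_1)=0$, $\sum_k|b_k-b_{k-1}|\le R\sqrt N$, and $\psi_N-\psi_1\le3R$ on $[-1,1]$. Summation gives

$$N-1\le \frac{R\sqrt N}q+3R(2q+1).$$

With $q=\lceil2R/\sqrt N\,\rceil$ we obtain $N\lesssim R+R^2/\sqrt N$, which proves the claim. $\square$

The induction from $p-2$ to $p$ needs two facts about convex functions.

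**Lemma 3.3** *Let $\psi$ be convex and $\ell$ affine on a Euclidean space of positive dimension. Suppose that $\ell(v)-\psi(v)\ge\delta>0$, that $\{\ell>\psi\}$ lies in the closed ball of radius $w$ about $v$, and that $w\|\nabla\ell\|\le\delta$. Then $\max\{\psi,\ell\}\ge\ell(v)-w\|\nabla\ell\|$ everywhere.*

**Proof** This is clear inside the ball. On its boundary, $\psi\ge\ell$. If $\|u-v\|=tw$ with $t>1$, convexity along $[v,u]$ gives $(\psi-\ell)(u)\ge(t-1)\delta$. Hence

$$\psi(u)\ge\ell(v)-tw\|\nabla\ell\|+(t-1)\delta\ge\ell(v)-w\|\nabla\ell\| .\qquad\square$$

The next lemma charges each increment either to a convex function or to its conjugate. This idea is familiar from the approximation of convex bodies (see [1, 8]).

**Lemma 3.4** *Let $F_0\le F_1\le\dots\le F_N\le F_0+2H$ be convex functions on $\mathbb R$ of superlinear growth. Suppose that, for $1\le k\le N$, there are $\tau_k\in\mathbb R$ and $s_k\in\partial F_k(\tau_k)$ with $|s_k|\le S$ and $F_k(\tau_k)\ge F_{k-1}(\tau_k)+\frac14$. For $w>0$, put $E=\bigcup_k[\tau_k-w,\tau_k+w]$. Then*

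$$N\lesssim H(1+Sw)+\frac1w\int_E(F_N-F_0)\,{\rm d}\tau .$$

**Proof** Let $\chi_k(\tau)=F_k(\tau_k)+s_k(\tau-\tau_k)$, so that $\chi_k\le F_k$. Suppose that $\chi_k>F_{k-1}$ at some point farther than $w$ from $\tau_k$. Concavity of $\chi_k-F_{k-1}$ then gives $\int_E(F_k-F_{k-1})\ge w/8$. The second term of the bound accounts for all such $k$.

Put $m_k(t)=\min_\tau(F_k(\tau)-t\tau)$. Then $m_0\le\dots\le m_N\le m_0+2H$. For each remaining $k$ and $|t-s_k|\le1/(8w)$, apply Lemma 3.3 to $F_{k-1}(\tau)-t\tau$ and $\chi_k(\tau)-t\tau$, with $\delta=\frac14$. This yields

$$m_k(t)\ge F_k(\tau_k)-t\tau_k-\tfrac18\ge m_{k-1}(t)+\tfrac18 .$$

Integrate $m_k-m_{k-1}$ over $|t|\le S+1/(8w)$. Each remaining $k$ contributes at least $1/(32w)$, and the total is at most $2H(2S+1/(4w))$. $\square$

We now prove the main estimate. The chain is cut into blocks so short that, within each block, it behaves like a sequence of functions of one variable. We then extract either a chain with larger gaps, or a chain on a flat of codimension two.

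**Lemma 3.5** *Let $p\ge2$ and $H_0\ge1$. There is a number $H$ with $1\le H\lesssim R$ for which at least one of the following holds:*

$$H>H_0\quad\text{and}\quad M_p(R)\lesssim(\log R)^3H^{3/2}M_p(CR/H),\tag{3.3}$$

$$M_p(R)^2\lesssim(\log R)^4R^2H_0H\,M_{p-2}(CR/H).\tag{3.4}$$

*The constants do not depend on $H_0$, and $C$ is so large that $CR/H\ge2$.*

**Proof** Take a $(p,R)$-chain of length $M_p(R)$. Define

$$\psi_0(u)=R\|u\|^2-(p+\sqrt p+2)R,\qquad\psi_k=\max\{\psi_0,\ell_1,\dots,\ell_k\}.$$

Then $\ell_k(u_k)\ge\psi_{k-1}(u_k)+1$. All the sets $\{\ell_k\ge\psi_0\}$ lie in a ball of radius $C$, on which all these functions are $CR$-Lipschitz. Also $\ell_k-\psi_0\lesssim R$. Put

$$D_k=\{\ell_k\ge\psi_{k-1}\},\qquad D_k'=\tfrac12(u_k+D_k).$$

The compact convex set $D_k$ contains a ball of radius $c/R$. By concavity, $\ell_k-\psi_{k-1}\ge\frac12$ on $D'_k$.

**Step 1** *Choice of the scales.* Permute the coordinates so that, for at least a fraction $1/p$ of the indices, the longest coordinate projection of $D_k$ is the first. Retain these indices. The functions $\psi_k$ are still those of the whole chain.

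Write $\Pi_\tau$ for the hyperplane on which the first coordinate equals $\tau$. For a compact convex set $X$, let

$$w(X)=\max_\tau\operatorname{diam}(X\cap\Pi_\tau).$$

Since $c/R\le w(D_k)\le C$, there is $\rho\lesssim R$ such that a fraction $c/\log R$ of the retained indices satisfy

$$\frac1{16\rho}\le w(D_k)<\frac1{8\rho}.\tag{3.5}$$

Retain only these. Let $T_k$ be the projection of $D_k'$ onto the first axis, and let $\tau_k$ be its midpoint. Then

$$|T_k|\gtrsim\operatorname{diam}D_k\gtrsim1/\rho\gtrsim1/R.\tag{3.6}$$

Cut the whole chain into consecutive blocks. A new block starts as soon as $b_k$ is farther than $\rho/2$ from the first slope of the current block. The bound on the quadratic variation shows that there are at most $1+4R^2/\rho^2\lesssim R^2/\rho^2$ blocks.

For a block $B$ with first index $s$, put $\psi_B=\psi_{s-1}$. For $k\in B$, let

$$S_k=\{\ell_k\ge\psi_B\}\supset D_k .$$

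Let $J_k$ be the projection of $S_k$ onto the first axis, and let $v_k$ maximize $\ell_k-\psi_B$. The maximum lies in $[1,CR]$. By a further selection we obtain a number $H$ with $1\le H\lesssim R$, and a set $K$ of retained indices, such that

$$|K|\gtrsim M_p(R)(\log R)^{-2},\qquad H\le(\ell_k-\psi_B)(v_k)<2H\quad(k\in K\cap B),\tag{3.7}$$

and such that the inequality

$$\rho\,w(S_k)\le H/2\tag{3.8}$$

holds either for all $k\in K$ or for none. Write $K_B=K\cap B$.

Call a subset $K'\subset K$ *disjoint* if, within each block, its intervals $J_k$ are pairwise disjoint. Put $S_k'=\frac12(v_k+S_k)$. Every disjoint subset satisfies

$$\ell_k\ge\ell_j+H/2\quad\text{on }S'_k\qquad(j,k\in K',\ j<k).\tag{3.9}$$

Indeed, $\ell_k\ge\psi_B+H/2$ on $S_k'$, where $B$ is the block of $k$. Also $\ell_j\le\psi_B$ on $S_k$, either because $j$ lies in an earlier block or because $S_j\cap S_k=\emptyset$.

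**Step 2** *Reduction of a block to one variable.* Fix a block $B$ with first index $s$ and $K_B\ne\emptyset$. While working in this block, subtract $b_s^{\rm T}u$ from all functions. This leaves the sets above unchanged and gives $\|\nabla\ell_j\|\le\rho/2$ for $j\in B$. Define

$$F_B(\tau)=\min_{\Pi_\tau}\psi_B,\qquad F_k(\tau)=\min_{\Pi_\tau}\ \max\{\psi_B,\ \ell_j\ (j\in K_B,\ j\le k)\}\quad(k\in K_B).$$

These functions are convex and superlinear, they increase with $k$, and they lie between $F_B$ and $F_B+2H$. They all equal $F_B$ outside $U_B=\bigcup_{k\in K_B}J_k$. Let $F_k^-$ be the function preceding $F_k$, which is $F_B$ for the first index.

Let $\tau\in T_k$ and $v\in D_k'\cap\Pi_\tau$. By (3.5), the sphere in $\Pi_\tau$ with center $v$ and radius $1/(8\rho)$ misses $D_k$. On this sphere, $\ell_k-\ell_j\ge\frac12-\frac18>0$ for every $j\in B$ with $j<k$. Consequently $\psi_B>\ell_k$ on the sphere, and the convex set $S_k\cap\Pi_\tau$ lies inside it. Lemma 3.3, applied on $\Pi_\tau$ with $\delta=\frac12$, gives the first of the inequalities

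$$\ell_k(v)-\tfrac18\le F_k(\tau)\le\ell_k(v),\qquad F_k^-(\tau)\le\ell_k(v)-\tfrac12.\tag{3.10}$$

The other two follow by evaluation at $v$. In particular,

$$F_k\ge F_k^-+\tfrac14\quad\text{on }T_k.\tag{3.11}$$

We distinguish two cases.

**Case 1** *$H>H_0$, and (3.8) holds on $K$.*

Fix $k\in K_B$. We first show that $F_B$ is nearly affine on $J_k$. Choose a segment in $S_k$ that projects onto $J_k$. Let $\chi(\tau)$ be the value of $\ell_k$ at the point of this segment in $\Pi_\tau$. Then $\chi$ is affine and $F_B\le\chi$ on $J_k$.

Let $\bar\tau$ be the midpoint of $J_k$. By concavity, some $v\in S_k\cap\Pi_{\bar\tau}$ has $(\ell_k-\psi_B)(v)\ge H/2$. By (3.8), $\ell_k(v)\ge\chi(\bar\tau)-H/2$. Lemma 3.3, with $\delta=H/2$ and radius $w(S_k)$, gives $\max\{\psi_B,\ell_k\}\ge\ell_k(v)-H/2$ on $\Pi_{\bar\tau}$. Since $\ell_k\le\psi_B+2H$, we obtain $F_B(\bar\tau)\ge\chi(\bar\tau)-3H$.

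A convex function that is nonpositive on an interval, and at least $-3H$ at the midpoint, is at least $-6H$ on the interval. Hence

$$-6H\le F_j-\chi\le2H\quad\text{on }J_k\qquad(j\in K_B).\tag{3.12}$$

Next we count the indices $j\in K_B$ with $\tau_j\in J_k$. For each of them, let $\tau_j'$ be the midp of $T_j\cap J_k$, that is, its center. By (3.6), the distance of $\tau_j'$ from the endpoints of $J_k$ is at least $c/R$. Sort the indices into $O(\log R)$ groups, in each of which this distance lies in some range $[r,2r)$.

Within a group, (3.12) bounds the subgradients of $F_j-\chi$ at $\tau'_j$ by $8H/r$. By (3.11), Lemma 3.4 applies to $F_B-\chi$ followed by the functions $F_j-\chi$ of the group. Take $w=r/\sqrt H$. Then $|E|\le6r$, so the group has $O(H^{3/2})$ members. Thus

$$|\{j\in K_B:\tau_j\in J_k\}|\lesssim H^{3/2}\log R.\tag{3.13}$$

The union of the intervals $J_j$ containing a given point is covered by two of them, and $\tau_j\in J_j$. By (3.13), no point lies in more than $CH^{3/2}\log R$ of the intervals $J_j$, $j\in K_B$. Greedy coloring in the order of the left endpoints splits these intervals into that many pairwise disjoint families. Choosing the largest family in each block, we obtain a disjoint set $K'$ with

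$$|K'|\gtrsim\frac{|K|}{H^{3/2}\log R}.$$

Divide the original functions $\ell_k$, $k\in K'$, by $H/2$, and rescale $u$ by a constant. By (3.9), the result is a $(p,CR/H)$-chain. Together with (3.7), this proves (3.3).

**Case 2** *$H\le H_0$, or (3.8) fails on $K$.*

If $H\le H_0$, use $w(S_k)\ge w(D_k)$ and (3.5). In both situations we have

$$w(S_k)\ge\frac{H}{16H_0\rho}\qquad(k\in K).\tag{3.14}$$

By (3.10) and (3.6), the oscillation of $F_k$ on $T_k$ is at most $\frac18+\rho\operatorname{diam}D_k\lesssim\rho|T_k|$. So the subgradients of $F_k$ at $\tau_k$ are $O(\rho)$. Apply Lemma 3.4 with $w=(|U_B|/\rho)^{1/2}$. The integral there is at most $2H|U_B|$, and $\rho|U_B|\gtrsim1$ by (3.6). We get

$$|K_B|^2\lesssim\rho H^2|U_B|.\tag{3.15}$$

By the Vitali covering lemma for finitely many intervals, there is a disjoint set $K'$ with

$$\sum_{k\in K'}|J_k|\ge\frac13\sum_B|U_B| .$$

For each $k\in K'$ there is a coordinate $i\ge2$ such that the projection of $S_k$ onto the coordinates $(1,i)$ has a chord of length at least $w(S_k)/\sqrt p$ parallel to the $i$th axis. This projection is convex and has extent $|J_k|$ along the first axis. So the corresponding projection of $S_k'$ has area at least $c|J_k|w(S_k)$.

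All these projections lie in squares of bounded size. By averaging, some flat obtained by fixing two coordinates meets at least $c\sum_{k\in K'}|J_k|w(S_k)$ of the sets $S_k'$, $k\in K'$. Restrict the corresponding original functions $\ell_k$ to this flat, divide by $H/2$, and rescale the variables by a constant. By (3.9), the result is a $(p-2,CR/H)$-chain. With (3.14), it follows that

$$\sum_B|U_B|\lesssim\frac{H_0\rho}H\,M_{p-2}(CR/H).$$

There are $O(R^2/\rho^2)$ blocks. The Cauchy–Schwarz inequality and (3.15) now give

$$|K|^2\lesssim\frac{R^2}{\rho^2}\sum_B|K_B|^2\lesssim R^2H_0H\,M_{p-2}(CR/H).$$

Together with (3.7), this proves (3.4). $\square$

**Lemma 3.6** *For all $p\ge0$ and $\varepsilon>0$, we have $M_p(R)\le C_\varepsilon R^{\kappa_{p+2}+\varepsilon}$.*

**Proof** Lemma 3.2 covers $p=0,1$. Let $p\ge2$, and assume the assertion for $p-2$. By (2.5),

$$\beta=\limsup_{R\to\infty}\frac{\log M_p(R)}{\log R}$$

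is finite. Suppose that $\beta>\kappa_{p+2}$. Then $\beta>\frac32$, and $M_p(Q)\le C_\varepsilon Q^{\beta+\varepsilon}$ for all $Q\ge2$.

Apply Lemma 3.5 with $H_0=R^\eta$, where $\eta=\beta-\kappa_{p+2}>0$. If (3.3) holds, then

$$M_p(R)\le C_\varepsilon R^{\beta+2\varepsilon-\eta(\beta-3/2)}.$$

If (3.4) holds, then the induction hypothesis and $\kappa_p\ge1$ give

$$M_p(R)\le C_\varepsilon R^{1+\kappa_p/2+\eta/2+\varepsilon}=C_\varepsilon R^{\beta-\eta/2+\varepsilon}.$$

For small $\varepsilon$, both exponents are less than $\beta$. This contradicts the definition of $\beta$. $\square$

**Theorem 3.1** *Let $n\ge2$ and $\varepsilon>0$. A separated sequence in the ball $\|x\|\le R$ of $\mathbb R^n$ has length at most $C_\varepsilon R^{\kappa_n+\varepsilon}$.*

*Consequently, if (1.1) is feasible and $\|x^*-x^{\rm u}\|\le R\sigma_l$ with $R\ge2$, then Algorithm 2.1 stops at $x^*$ after at most $C_\varepsilon R^{\kappa_n+\varepsilon}$ iterations. The constant depends only on $\varepsilon$, $n$, $G$ and the norm $|\cdot|$.*

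**Proof** Since $\kappa_n\ge1$, we have $(R/Q)Q^{\kappa_n+\varepsilon}\le R^{\kappa_n+\varepsilon}$ for $1\le Q\le R$. The first assertion follows from Lemmas 3.1 and 3.6. The second then follows from Lemma 2.1. $\square$

## 4 The Lower Bound

We build long chains from tangent planes of a paraboloid. Separated caps of a paraboloid or sphere are the classical source of entropy lower bounds for convex sets [5, 8]. Layers of such caps were used for nested projections in [3, 12]. Here the caps must also be visited in an order of small quadratic variation. We obtain it by the standard device of interleaving binary digits.

**Lemma 4.1** *Let $s\ge1$, let $N$ be a multiple of $4^s$, and let $y_0,\dots,y_{N-1}$ have diameter at most $A2^s$. Suppose that, for $1\le r<s$, each run $\{y_k:i4^r\le k<(i+1)4^r\}$ has diameter at most $A2^r$. Then $V(y)\le4sA^2N$.*

**Proof** For two consecutive indices of a subsequence, let $r\in\{0,\dots,s-1\}$ be the largest integer for which they lie in different runs of length $4^r$. The two points are at distance at most $A2^{r+1}$. Each value of $r$ occurs for at most $N/4^r$ consecutive pairs. Sum over $r$. $\square$

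**Lemma 4.2** *For all $p\ge0$, we have $M_p(R)\ge cR^{\kappa_{p+2}}(\log R)^{-C}$.*

**Proof** For $p=0$, take the constants $1,\dots,\lfloor R\rfloor$.

For $p=1$, let $q=2^s$ with $s\ge1$, and let $0\le k<q^4$. For $0\le r<s$, let $\alpha_r(k)$ be the binary digit of $k$ in position $2r$. Let $\eta_k$ be the integer obtained from $k$ by deleting these $s$ digits. Put

$$w_r=3\cdot2^r-2^{r/2},\qquad z_k=\sum_{r<s}\alpha_r(k)w_r\in[0,3q],$$

$$\ell_k(u)=\eta_k+3qz_ku-\tfrac12z_k^2,\qquad u_k=\frac{z_k}{3q}.$$

Then

$$\ell_k(u_k)-\ell_j(u_k)=\eta_k-\eta_j+\tfrac12(z_k-z_j)^2.\tag{4.1}$$

Let $j<k$, and consider the leading digit in which $j$ and $k$ differ. If it is not a deleted digit, then $\eta_k\ge\eta_j+1$. If it is the digit $\alpha_r$, then $\eta_k-\eta_j\ge1-2^r$ and

$$z_k-z_j\ge w_r-\sum_{i<r}w_i=2-\sqrt2+2^{(r+1)/2}.$$

In both cases (4.1) is at least $1$.

The coefficient vector of $\ell_k$ is the sum of $(q\lfloor k/q^2\rfloor,0)$ and a remainder of norm $O(q^2)$. The first sequence is monotone and has quadratic variation at most $q^6$. The remainders satisfy Lemma 4.1 with $A\lesssim q$ and $N=q^4$. Therefore

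$$M_1(Cq^3\sqrt s\,)\ge q^4.\tag{4.2}$$

To pass from $p$ to $p+2$, take a $(p,R)$-chain of length $N=M_p(R)$. Let $q=2^s$, with $s\ge1$ minimal such that $q^4N\ge R^2$. By (2.5), $q^4N\lesssim R^2$. For $0\le i<q^2$, let $z_i\in\{0,\dots,q-1\}^2$ have as its coordinates the integers formed by the binary digits of $i$ in the even and in the odd positions. Define

$$\ell_{k,i}(u,v)=\ell_k(u)+2qz_i^{\rm T}v-\|z_i\|^2\qquad(u\in\mathbb R^p,\ v\in\mathbb R^2),$$

and order the pairs $(k,i)$ lexicographically. At the point $(u_k,z_i/q)$, every earlier pair $(j,i')$ satisfies

$$\ell_{k,i}-\ell_{j,i'}=\ell_k(u_k)-\ell_j(u_k)+\|z_i-z_{i'}\|^2\ge1 .$$

The added coefficients have norm $O(q^2)=O(R)$. By Lemma 4.1 with $A\lesssim q$, their quadratic variation is $O(sq^4N)=O(R^2\log R)$. Hence

$$M_{p+2}\big(CR\sqrt{\log R}\,\big)\ge q^2N\ge R\,M_p(R)^{1/2}.\tag{4.3}$$

The lemma follows by induction from (1.2), (4.2), (4.3) and the monotonicity of $M_p$. $\square$

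It remains to turn a chain into a run of the algorithm. As in [10], let $h(x)$ be a norm of the vector of constraint violations $\max\{g_j(x),0\}$, $j\in I$. We allow any $\ell^r$ norm with $1\le r\le\infty$.

**Theorem 4.1** *Fix $n\ge2$, $G$, $x^{\rm u}$ and the norm $|\cdot|$. For all $\sigma>0$, all $\gamma_h\in(0,1)$ and all sufficiently large $R$, there are a strictly feasible system (1.1b) with $\|x^*-x^{\rm u}\|\le R\sigma$, a starting point, and an integer*

$$L\ge cR^{\kappa_n}(\log R)^{-C}$$

*with the following properties. The system has at most $2L$ inequalities. The first $L$ iterations of Algorithm 2.1 with $\sigma_k\equiv\sigma$ are relaxed, and they satisfy*

$$\nabla f(x_k)^{\rm T}d_k>0,\qquad 0<h(x_{k+1})\le(1-\gamma_h)h(x_k).\tag{4.4}$$

**Proof** We work with $f=\frac12\|x\|^2$. By scaling, it suffices to construct an example with $\|x^*\|\lesssim R$ for one radius $\sigma$ depending only on $n$ and $c_0$. Distances to sets in this proof are measured in $|\cdot|$.

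**Step 1** *Lifting a chain to a curve.* Take an $(n-2,R)$-chain of length $N+1=M_{n-2}(R)$. Reverse its order and change its sign. This gives $y_0,\dots,y_N\in\mathbb R^{n-1}$ and vectors $\xi_k$ with

$$\|y_k\|\le R,\qquad V(y)\le R^2,\qquad\|\xi_k\|\le\sqrt n,\qquad\xi_k^{\rm T}(y_j-y_k)\ge1\quad(j>k).$$

Let $v_k=V(y_0,\dots,y_k)\in[0,R^2]$. Then $v_j-v_k\ge\|y_j-y_k\|^2>0$ for $j>k$. Interpolate both sequences linearly, obtaining $y(t)$ and $v(t)$ on $[0,N]$. Splitting $[s,t]$ at its first and last integer, if there are any, gives

$$\|y(t)-y(s)\|^2\le3(v(t)-v(s))\qquad(s<t).$$

For a constant $A\ge6$, define

$$x(t)=(y(t),\zeta(t)),\qquad\zeta(t)=\big(A^2R^2+5v(t)-\|y(t)\|^2\big)^{1/2}.$$

Then $\zeta(t)\ge(A-1)R$ and $\|x(t)\|\le(A+1)R$. For $s<t$, put $\delta=v(t)-v(s)\in(0,R^2]$. We have

$$|\zeta(t)-\zeta(s)|\le\frac{5\delta+2R\sqrt{3\delta}}{2(A-1)R}\le\sqrt\delta .$$

Thus $\|x(t)-x(s)\|^2\le4\delta$, whereas $\|x(t)\|^2-\|x(s)\|^2=5\delta$. It follows that

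$$x(s)^{\rm T}(x(t)-x(s))>0\qquad(s<t).\tag{4.5}$$

With $\nu_k=(\xi_k,0)+x(k)/R$, we also have

$$\nu_k^{\rm T}(x(t)-x(k))\ge1\qquad(t\ge k+1).\tag{4.6}$$

Let $\Gamma$ be a convex circular cone about the last basis vector $e$, so narrow that any two of its unit vectors are at Euclidean distance less than $c_0^2$. Fix $A$ so large that all $x(t)$ and all $\nu_k$ lie in $\Gamma$. Then fix $\sigma$ so small that $\nu_k^{\rm T}d\le\frac12$ for all $k$ and all $|d|\le\sigma$. Both constants depend only on $n$ and $c_0$.

**Step 2** *Selecting the iterates.* Put

$$P(t)=\{x:x(t)^{\rm T}(x-x(t))\ge0\}.$$

For $t\ge1$ we define a predecessor $t'<t$ and a polyhedron $W$ at distance exactly $\sigma$ from $x(t')$. Let $k=\lfloor t\rfloor-1$.

If $\operatorname{dist}(x(k),P(t))\ge\sigma$, take $W=P(t)$. By continuity, some $t'\in[k,t)$ has $\operatorname{dist}(x(t'),W)=\sigma$.

Otherwise take $t'=k$ and

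$$W=P(t)\cap\{x:\nu_k^{\rm T}(x-x(k))\ge\alpha\}.$$

This set is nonempty for every $\alpha$, because both normals have positive inner product with $e$. Its distance from $x(k)$ is a finite convex function of $\alpha$, and so is continuous. The distance is less than $\sigma$ for very negative $\alpha$ and at least $\sigma$ for $\alpha=\frac12$. Choose $\alpha\le\frac12$ so that it equals $\sigma$.

In both cases $t-t'<2$. Also $x(t)\in W$, by (4.6) in the second case, so $|x(t)-x(t')|\ge\sigma$. By uniform continuity of the curve, taking predecessors repeatedly from $t=N$ reaches a value below $1$ after finitely many steps. We obtain

$$t_0<t_1<\dots<t_L=N,\qquad L\ge(N-1)/2 .$$

Put $x_i=x(t_i)$, and let $W_i$ be the polyhedron belonging to the pair $(t_i,t_{i+1})$. Then $x_{i+1}$ is the point of least Euclidean norm in $W_i$. By (4.5) and (4.6), each $x_j$ with $j>i+1$ satisfies the inequalities defining $W_i$ strictly.

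Choose $z_i\in W_i$ with $|z_i-x_i|=\sigma$. Separating $W_i$ from the open $|\cdot|$-ball of radius $\sigma$ about $x_i$ gives a Euclidean unit vector $\nu$ with

$$\nu^{\rm T}(z_i-x_i)=\max_{|d|\le\sigma}\nu^{\rm T}d\ge c_0\sigma .$$

This vector is a nonnegative combination of the inward normals of $W_i$, so it lies in $\Gamma$. Since $\|z_i-x_i\|\le\sigma/c_0$, every unit vector of $\Gamma$ has positive inner product with $z_i-x_i$. For $j>i$ we have $x_j\in W_i$. Therefore $z_j$ satisfies the inequalities defining $W_i$ strictly. So does $\bar x=x_L+e$.

**Step 3** *Defining the constraints.* Write $W_i=\{x:a(x)\ge0,\ a\in\mathcal A_i\}$, where $\mathcal A_i$ consists of the one or two affine functions used above. The constraints are

$$g_{i,a}(x)=\lambda_i-\mu_ia(x)\le0\qquad(0\le i<L,\ a\in\mathcal A_i).$$

Put $\Lambda=2L/(1-\gamma_h)$, and choose the numbers in the order $i=L-1,\dots,0$.

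(1) Take $\lambda_{L-1}=1$. For $i<L-1$, take $\lambda_i\ge\Lambda\lambda_{i+1}$ larger than the values at $x_{i+1}$ and $z_i$ of all constraints already defined.

(2) Take $\mu_i>0$ so large that each $g_{i,a}$ is negative at $\bar x$, and at $x_{j+1}$ and $z_j$ for every $j>i$. This is possible by Step 2.

Since $x_0\notin W_0$, we can also take $\mu_0$ so large that $\Psi(x_0)\ge\Lambda\lambda_0$.

The point $\bar x$ is strictly feasible, and so $\|x^*\|\le\|\bar x\|\lesssim R$. By construction,

$$\Psi(z_i)\le\lambda_i,\qquad\Psi(x_{i+1})=\lambda_i,\qquad\{\Psi\le\lambda_i\}\subset W_i,\qquad\{\Psi<\lambda_i\}\subset\operatorname{int}W_i .$$

The closed $|\cdot|$-ball of radius $\sigma$ about $x_i$ contains $z_i$ and misses $\operatorname{int}W_i$. Hence $\Psi^0(x_i,\sigma)=\lambda_i>0$. Moreover, $x_{i+1}$ has least Euclidean norm in $\{\Psi\le\lambda_i\}$. Thus Algorithm 2.1 generates $x_0,\dots,x_L$, and these $L$ iterations are relaxed.

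The first inequality in (4.4) follows from (4.5). The others follow from

$$0<\lambda_i\le h(x_{i+1})\le2L\lambda_i,\qquad h(x_i)\ge\Psi(x_i)\ge\Lambda\lambda_i .$$

Finally, Lemma 4.2 gives the stated bound on $L$. $\square$

Theorems 3.1 and 4.1 together prove (1.3).

**Remark 4.1** By (4.4), the switching condition $-\nabla f(x_k)^{\rm T}d_k>h(x_k)$ of [10] fails at each of the $L$ iterations. The full step passes the acceptance test (2.20a) of [10]. It also passes the dwindling filter test (2.13) of [10] against all earlier iterates, whatever the dwindling function. So these tests neither cause nor prevent the delay.

The same exponent governs outer approximation of a projection, with the Euclidean distance.

**Corollary 4.1** *Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $\mathbb R^n$, $n\ge2$, with a common point of norm at most $R\delta$, where $R\ge2$ and $\delta>0$. Let $x_k$ be the projection of the origin onto $C_k$. Then the number of indices with $\operatorname{dist}(x_k,C_{k+1})\ge\delta$ is at most $C_\varepsilon R^{\kappa_n+\varepsilon}$. The exponent $\kappa_n$ cannot be lowered, even for polyhedra obtained by adding at most two cuts at each step.*

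**Proof** The points $x_k/\delta$ with these indices form a separated sequence of norm at most $R$, so Theorem 3.1 applies. For sharpness, use the proof of Theorem 4.1 with $|\cdot|=\|\cdot\|$, $\delta=\sigma$ and $C_k=W_0\cap\dots\cap W_{k-1}$ for $1\le k\le L$. $\square$

## 6 Conclusion

For a fixed Hessian in dimension $n\ge2$, Zhou's relaxation turns the single SQP iteration on a feasible strictly convex quadratic program into $R^{\kappa_n+o(1)}$ iterations in the worst case. The count is nearly linear in the plane and superlinear from dimension three on. The gap between $\kappa_n$ and the classical exponent $2$ is halved by every two further variables.

These results concern full steps with the exact Hessian and all constraints in the subproblem. They do not cover the working set selection of [10] or nonlinear constraints. It remains open whether the factor $R^{o(1)}$ can be removed, and whether the exponent changes when the constraint gradients are normalized.
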